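# Short Sequences of Blocks Identify Random Analytic Preference Models Nonparametrically

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender trained on implicit feedback sees few blocks per user and does not know how tastes are turned into clicks. We ask how accurately such data determine the click model. All users answer the same $B$ binary blocks. Their tastes have an unknown distribution, with density bounded below on a cube of known dimension, and each block has its own unknown analytic response function. The true response functions are random and satisfy a growth and decorrelation condition, which we verify for logistic and probit matrix factorization with random items. We prove that $(\log\log 1/\varepsilon)^{O(1)}$ blocks determine them within $\varepsilon$, up to a change of latent coordinates, among all analytic competitors that share enough anchor blocks with the truth. As a consequence, random logistic or probit item embeddings are determined, up to a linear map, within $\exp(-\exp(B^c))$ among well-conditioned embeddings with an unknown analytic link. For probit, an ambiguity of $\exp(-\exp(CB))$ remains even when the link is known. The results are information-theoretic, and the number of users needed is quasi-polynomial in $1/\varepsilon$.

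## 1 Introduction

Recommender systems learn from the contrast between clicked and unclicked items. The SAROS method of Burashnikova et al. [5] groups these into blocks and updates user and item vectors one block at a time. It ignores users with too few blocks and caps the number of blocks to limit the effect of bots. Sessions are short: on two of the six collections studied in [5], the median user contributes a single block. The analysis in [5] concerns optimization of the ranking loss. It leaves open how many blocks a user must contribute before the data determine anything accurately.

There are two difficulties. Every new user brings an unknown taste vector, which a short session cannot reveal. This is the incidental parameter problem [15]. In addition, the logistic dot-product model behind the loss [16] is a modelling choice. If other response functions explain the same clicks, the learned embeddings may be an artefact of that choice.

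We show that both difficulties vanish very quickly as the number $B$ of blocks grows. Throughout, the latent dimension is fixed and known, and taste densities are bounded below on a cube.

- For random true models satisfying Assumption 1, $(\log\log1/\varepsilon)^{O(1)}$ blocks determine all response functions within $\varepsilon$. The competitor may use a different analytic function for each block, provided enough groups of blocks serve as latent coordinates for both models (Theorem 1).
- Logistic and probit factorizations with random items satisfy the assumption. Their embeddings are determined within $\exp(-\exp(B^c))$ among well-conditioned embeddings, with no item features and an unknown analytic link (Theorem 2).
- For probit, order $\log\log1/\varepsilon$ blocks are necessary even with a known link (Theorem 3).

Section 2 discusses earlier work. Section 3 sets up the problem and proves the main theorem. Section 4 applies it to matrix factorization and gives the lower bound. Section 5 lists what remains open.

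## 2 Related work

One line of work lets the number of responses per user grow. Douglas [11] proved asymptotic identifiability of one-dimensional nonparametric item response curves. Chen, Li and Zhang [7] proved consistency of joint estimation of user and item vectors with a known link, with error bounds polynomial in $1/B$. The closest result we know is due to Cui and Xu [8]. For latent variable models with a prescribed link, they bound the identification ambiguity by $\exp(-c(\log B)^2)$. Our bound is much smaller and allows unknown response functions. The two results are not nested, since theirs covers Gaussian and finitely supported tastes.

A second line tries to eliminate the user vector. In binary panel models, the exact elimination available for the logistic link is exceptional [6]. Dhaene and Weidner [10] construct approximate moment conditions from small eigenvalues of a matrix indexed by response patterns. Bonhomme, Jochmans and Weidner [3] obtain valid inference for $N=o(B^q)$ users, for each fixed $q$. Both methods require the conditional likelihood to be known up to finitely many parameters.

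A third line concerns finitely many user types. Allman, Matias and Rhodes [1] show that $2\lceil\log_2r\rceil+1$ binary responses generically identify $r$ types. The matrix of all subproducts of response probabilities, which we also use, is called the Hadamard extension [13]. Theorem 1 is a quantitative counterpart of [1] for a continuum of types.

Our proof adapts Freiman's observation that a set with doubling constant below $3/2$ has a quotient set that is a group [12]. Linear analogues of such theorems appear in [14]. We apply this idea to numerical ranks, at many precisions. Rank stabilization also underlies the flat extension theorem of Curto and Fialkow [9], and the dimension count in Lemma 4 is the familiar one from Padé approximation.

## 3 Framework and Problem Setting

Fix $k\ge1$ and $\kappa\in(0,1)$, and let $Q=[-1,1]^k$. Block $t\in[B]$ is a pair of items of which one is clicked, and $Y_t=1$ if it is the first. A *model* is a pair $(p,\mu)$. A user's taste $U\in Q$ has law $\mu$, and given $U$ the responses $Y_t$ are independent with means $p_t(U)\in[0,1]$. The loss of [5, 16] corresponds to $p_t(U)=\sigma(U\cdot x_t)$, where $\sigma$ is logistic and $x_t$ is the difference of the two item vectors. The law of a session is described by the moments

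$$
M_y(p,\mu)=\int\prod_{t\in y}p_t\,d\mu,\qquad y\subseteq[B].
$$

A function is *$\kappa$-analytic* on a compact set $K\subset\mathbb R^k$ if it is real on $K$, and is holomorphic and bounded by $1/\kappa$ on the complex $\kappa$-neighbourhood of $K$. A model is *regular* if every $p_t$ is $\kappa$-analytic on $Q$ and $\mu\ge\kappa\,\mathrm{vol}$ on $Q$.

### 3.1 Learning objective

A change of latent coordinates does not affect the clicks. We remove this freedom by using the click probabilities of $k$ blocks as coordinates.

A set $J$ of $k$ blocks is a *common anchor* of $p$ and $p'$ if, for every $t$,

$$
p_t=h_t\circ p_J,\qquad p'_t=h'_t\circ p'_J,
$$

with $h_t,h'_t$ both $\kappa$-analytic on $p_J(Q)\cup p'_J(Q)$. Here $p_J=(p_j)_{j\in J}$. Fixing such functions, we measure the error of $p'$ by

$$
\mathcal L_J=\max_{t\in[B]}\ \sup_{U\in Q}\big|p_t(U)-h'_t(p_J(U))\big|.
$$

This is the largest disagreement between the two models, over all blocks and all true tastes, in the coordinates given by $J$.

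### 3.2 The estimator

Given $N$ sessions, let $\hat M_y$ be the fraction in which $Y_t=1$ for all $t\in y$. Given a class of regular models and a tolerance $\eta$, return any member with

$$
\max_y|M_y(p',\mu')-\hat M_y|\le\eta/2. \tag{1}
$$

No individual taste is estimated. We make no claim about the cost of finding such a member.

### 3.3 Identification analysis

The following assumption concerns only the true model.

**Assumption 1.** There is $\varrho\ge1$ such that $p_t=f_t/g_t$, where the pairs $(f_t,g_t)$ are independent random pairs of entire functions on $\mathbb C^k$, real on $\mathbb R^k$, with these properties.

1. Almost surely $g_t\ge\kappa$ on $Q$, and $\kappa\le|f_t(z)|+|g_t(z)|\le\exp((1+|z|)^\varrho/\kappa)$ for all $z$.
2. For every $R\ge1/\kappa$ there are a deterministic $b_R\in[1,R]$ and a deterministic set $Z_R\subset\{|z|\le R\}$ of at least $\kappa R^{\varrho k}$ points such that $\phi_t=(g_t,b_Rf_t)$ satisfies

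$$
\mathbb P\big(|\langle\phi_t(z),\phi_t(z')\rangle|\le(1-\kappa)|\phi_t(z)||\phi_t(z')|\big)\ge\kappa
$$

for all $t$ and all distinct $z,z'\in Z_R$.

The first condition limits growth. The second says that a random block distinguishes about as many complex points as that growth permits. Section 4 gives examples.

**Theorem 1.** There are $C,\varepsilon_0>0$, depending only on $k,\kappa,\varrho$, with the following property. For $\varepsilon<\varepsilon_0$ put

$$
m=\lceil(\log\log1/\varepsilon)^C\rceil,\qquad \eta=\exp\big(-(\log1/\varepsilon)^C\big).
$$

Suppose $B\ge km$ and Assumption 1 holds. With probability at least $1-1/\log(1/\varepsilon)$ over $p$, the following holds simultaneously for all $\mu,p',\mu'$. If $(p,\mu)$ and $(p',\mu')$ are regular, have $m$ pairwise disjoint common anchors, and satisfy

$$
\max_y|M_y(p,\mu)-M_y(p',\mu')|\le\eta,
$$

then $\mathcal L_J\le\varepsilon$ for one of these anchors $J$.

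The data give only multilinear polynomials in the $p_t$, whereas testing the relation $p_t=h'_t\circ p_J$ requires high powers. We will find two disjoint sets of blocks whose subproducts span nearly the same space as those of their union. Quotients from these spaces are approximately closed under addition and multiplication. High powers can therefore be built by alternating between the two sets, without using more blocks.

**Polynomial inequalities.** The symbols $c,C$ denote positive constants that may change from line to line. Let $\mathsf m$ be the product arcsine probability measure on $Q$. It satisfies $c\,\mathrm{vol}(E)\le\mathsf m(E)\le C\,\mathrm{vol}(E)^{1/3}$, the upper bound by Hölder's inequality. We use three standard facts, for degrees $D\ge1$.

- **(P1)** A function holomorphic and bounded by $M$ on the $\kappa$-neighbourhood of a compact $K\subseteq Q$ is within $CMe^{-cD}$ on $K$ of a polynomial of degree at most $D$, whose coefficients have $\ell^1$ norm at most $MC^D$. This is the Bernstein–Walsh–Siciak theorem [17], as real compact sets are polynomially convex. Uniformity in $K$ follows by enlarging $K$ to a union of cubes from a fixed fine grid.
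- **(P2)** If $\deg P\le D$, then on $Q$ we have $\|P\|_\infty\le CD^{k/2}\|P\|_{L^2(\mathsf m)}$ and $\|P\|_\infty\le CD^k\|P\|_{L^2(\mathrm{vol})}$. Its coefficients have $\ell^1$ norm at most $C^D\|P\|_\infty$. These bounds follow from the Chebyshev and Legendre expansions.
- **(P3)** For real $P$ with $\deg P\le D$ and measurable $E\subseteq Q$, we have $\|P\|_\infty\le(C/\mathrm{vol}\,E)^D\sup_E|P|$. This is the Remez inequality of Brudnyi and Ganzburg [4].

**Lemma 1.** Let $\ell\ge1$ and $R\ge2$. Suppose $F$ is entire, $|F(z)|\le\exp(C_0\ell(1+|z|)^\varrho)$, and $|F(z_0)|\ge R^{-C_0\ell}$ for some $|z_0|\le R$. Then $\|F\|_{L^2(Q,\mathrm{vol})}\ge\exp(-C\ell R^\varrho\log R)$, where $C$ depends on $C_0,k,\varrho$.

*Proof.* By (P2), there is $a\ge1$ such that $|P(z_0)|\le(aR)^D\|P\|_{L^2(\mathrm{vol})}$ whenever $\deg P\le D$. Let $P$ be the degree-$D$ Taylor polynomial of $F$. Cauchy's estimate at radius $2a\sqrt kR$ bounds $|F-P|$ by $M2^{-D}$ at $z_0$ and by $M(2aR)^{-D}$ on $Q$, where $M=\exp(C\ell R^\varrho)$. Choose $D=O(\ell R^\varrho)$ so that $M2^{-D}\le2^{-k-2}R^{-C_0\ell}$. Then $\|F\|_{L^2(\mathrm{vol})}\ge\frac12R^{-C_0\ell}(aR)^{-D}$. ∎

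**Parameters.** Table 1 fixes the parameters of the proof. The constant $C_1\ge2$ is chosen large in Lemmas 3 and 5, and the constants in Lemmas 2–5 do not depend on it. After choosing $C_1$, we take $\varepsilon$ sufficiently small.

| Symbol | Value | Role |
|---|---|---|
| $d$ | $\lceil(\log1/\varepsilon)^2\rceil$ | degree of approximation |
| $s$ | $2(k+2)\lceil\log_2(2d+1)\rceil$ | depth of formulas |
| $\Lambda$ | $d^{C_1}$ | smallest scale |
| $\theta$ | $1/(3000k)$ | spacing of scales |
| $\ell$ | $\lceil(4k+2)\kappa^{-2}\log\Lambda\rceil$ | size of a group |
| $q$ | $\lceil4000k\log\log\Lambda\rceil$ | depth of a tree of groups |
| $b_0$ | $2^q(\ell+k)+1$ | blocks used at once |

*Table 1: Parameters.*

A *scale* is a number $\lambda=\Lambda(1+\theta)^j\le\Lambda^2$ with $j\ge0$ an integer. Note that $b_0=(\log\Lambda)^{O(k)}$. The constant in Theorem 1 is chosen so that $m\ge(k+1)2^q\ell$ and $\eta\le e^{-6\Lambda^2}$.

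Let $\Omega=Q\sqcup Q'$ be two copies of the cube, each carrying $\mathsf m$. Let $\mathbf p_t$ equal $p_t$ on $Q$ and $p'_t$ on $Q'$. Let $\nu$ be the signed measure equal to $\mu$ on $Q$ and $-\mu'$ on $Q'$. For $A\subseteq[B]$ define

$$
T_Aa=\sum_{y\subseteq A}a_y\prod_{t\in y}\mathbf p_t.
$$

Let $V_A$ be its complex range. We say that $T_Aa$ has *cost* at most $|a|$, the Euclidean norm of $a$. For disjoint $A,A'$ we have $V_AV_{A'}\subseteq V_{A\cup A'}$, and costs multiply.

Let $n_A(\lambda)$ count the singular values of $T_A:\ell^2\to L^2(\Omega)$ that are at least $e^{-\lambda}$. It is nondecreasing in $A$ and $\lambda$. Suppose $|A|\le b_0$ and $\lambda\ge\Lambda$. By (P1), on each cube $T_Aa$ is within $e^{-3\lambda}|a|$ of a polynomial of degree at most $C\lambda$. Hence

$$
n_A(\lambda)\le C\lambda^k,\qquad 
\|T_Aa\|_\infty\le C\lambda^{k/2}\big(\|T_Aa\|_2+e^{-3\lambda}|a|\big). \tag{2}
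$$

The second inequality also holds on each cube separately, and for Lebesgue measure with $\lambda^k$ in place of $\lambda^{k/2}$. The hypothesis on the moments gives

$$
\Big|\int T_Aa\,d\nu\Big|\le2^{b_0}e^{-6\Lambda^2}|a|. \tag{3}
$$

**Lemma 2.** Split the first $(k+1)2^q\ell$ blocks into groups of size $\ell$. On an event that depends only on the true response functions and has probability at least $1-1/\Lambda$, every group $G$ satisfies, at every scale,

$$
n_G(\lambda)\ge\kappa\lambda^k/(\log\Lambda)^{3k}. \tag{4}
$$

*Proof.* Fix $G$ and $\lambda$, and set $R^\varrho=\lambda/(\log\Lambda)^3$. Take $Z\subseteq Z_R$ of size $\lceil\kappa R^{\varrho k}\rceil\le\Lambda^{2k}$. Consider the unit vectors $\bigotimes_{t\in G}\phi_t(z)/|\phi_t(z)|$ for $z\in Z$. By independence, the sum of the moduli of their off-diagonal inner products has expectation at most $|Z|^2(1-\kappa^2)^\ell\le\Lambda^{-2}$. Their Gram matrix is therefore at least $\frac12I$ with probability at least $1-2\Lambda^{-2}$.

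Put $F_a=\sum_{y\subseteq G}a_y\prod_{t\in y}f_t\prod_{t\in G\setminus y}g_t$. We have $|\phi_t|\ge\kappa/2$ and $b_R\le R$. So there is a $|Z|$-dimensional space of vectors $a$ on which $\max_{z\in Z}|F_a(z)|\ge R^{-C\ell}|a|$.

On this space Lemma 1 gives $\|F_a\|_{L^2(Q,\mathsf m)}\ge e^{-\lambda/2}|a|$, because $\ell R^\varrho\log R=O(\lambda/\log\Lambda)$. On $Q$ we have $T_Ga=F_a/\prod_{t\in G}g_t$, and the denominator is at most $C^\ell$. This proves (4). A union bound over groups and scales finishes the proof. ∎

We work on this event from now on. The rest of the argument is deterministic.

For disjoint $A,A'$, call a scale $\lambda$ *good* if

$$
n_{A\cup A'}((1+\theta)\lambda)\le1.01\min\{n_A(\lambda),n_{A'}(\lambda)\}. \tag{5}
$$

**Lemma 3.** There are disjoint sets $A,A'$ with $|A\cup A'|<b_0$, each containing a group and one of the given anchors, that have good scales $\lambda_0<\dots<\lambda_{s+1}$ with $\lambda_{j+1}\ge90\lambda_j/\theta$.

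*Proof.* Choose $2^q$ anchors. They meet at most $k2^q$ groups, so we can pair them with $2^q$ groups disjoint from all of them. Place these pairs at the leaves of a complete binary tree, and identify a node with the set of blocks below it.

Let $\Psi(A)$ be the average of $\log n_A(\lambda)$ over all scales except the last. By (2) and (4), $\Psi(\text{root})-\Psi(\text{leaf})\le4k\log\log\Lambda$ for every leaf. Descend from the root, always moving to the child with smaller $\Psi$. Some step decreases $\Psi$ by at most $1/1000$. Let $A,A'$ be the two children at that step. Both have $\Psi$ within $1/1000$ of $\Psi(A\cup A')$.

By telescoping and (2), the average of $\log[n_{A\cup A'}((1+\theta)\lambda)/n_{A\cup A'}(\lambda)]$ is at most $3k\theta=1/1000$. Thus the nonnegative quantity

$$
\log\frac{n_{A\cup A'}((1+\theta)\lambda)}{\min\{n_A(\lambda),n_{A'}(\lambda)\}}
$$

has average at most $3/1000$. Since $6/1000<\log1.01$, at least half of these scales are good. A greedy selection gives $c\log\Lambda$ good scales with the required spacing. This exceeds $s+2$ for large $C_1$. ∎

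Fix these $A,A'$. For $H\ge b_0$, a *fraction over $A$ of height $H$* is a function $u_1/u_0$, where $u_0,u_1\in V_A$ have cost at most $e^H$ and $|u_0|\ge e^{-H}$ on $\Omega$. It is bounded by $e^{3H}$. All approximations below are uniform on $\Omega$.

**Lemma 4.** Let $\lambda$ be good and $b_0\le H\le\theta\lambda/30$. Let each of $\Gamma_1,\Gamma_2,\Gamma_3$ be a product of two fractions over $A$ of height $H$. Put $n=\min\{n_A(\lambda),n_{A'}(\lambda)\}$. There is a space $S\subset V_{A'}$ of real functions, of dimension at least $n/2$, in which every $v$ with $\|v\|_{L^2(\Omega)}=1$ has cost at most $e^\lambda$ and satisfies:

- **(a)** Each of $v,\Gamma_1v,\Gamma_2v,\Gamma_3v$ is within $e^{-\theta\lambda/2}$ of an element of $V_A$ and of an element of $V_{A'}$, both of cost at most $e^{2\lambda}$.
- **(b)** $\|v\|_\infty\le\lambda^C$ and $\|v\|_{L^2(Q,\mathsf m)}\ge\lambda^{-C}$.
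- **(c)** $\mathsf m\{U\in Q:|v(U)|\le e^{-\theta\lambda/8}\}\le\lambda^{-c}$.

The same holds with $A$ and $A'$ exchanged.

*Proof.* For each of $A,A'$, choose an $n$-dimensional real coefficient space on which $\|Ta\|_2\ge e^{-\lambda}|a|$. The real and imaginary parts of all unknown functions will have coefficients in these spaces.

Write $\Gamma_j=(\alpha_j/\beta_j)(\alpha'_j/\beta'_j)$. The unknowns in $V_{A'}$ are a real $v$ and complex $u_j,w_j$. The unknowns in $V_A$ are a real $\tilde v$ and complex $\tilde w_j$. Here $j=1,2,3$, so there are $20$ real unknown functions. Consider the expressions

$$
\alpha_jv-\beta_ju_j,\qquad \alpha'_ju_j-\beta'_jw_j,\qquad w_j-\tilde w_j,\qquad v-\tilde v.
$$

They have $19$ real components. Each lies in $V_{A\cup A'}$, with a coefficient vector linear in the unknowns. Require each of these vectors to be orthogonal to the first $n_{A\cup A'}((1+\theta)\lambda)$ right singular vectors of $T_{A\cup A'}$. By (5), the solutions form a space of dimension at least $20n-19.19n\ge n/2$.

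For a solution, let $L$ be the largest $L^2$ norm of its unknown functions. The expressions have cost at most $Ce^{H+\lambda}L$. By the orthogonality conditions and (2), their sup norms are at most $\lambda^Ce^{H-\theta\lambda}L$. Dividing by the denominators, we find that $u_j,w_j,\tilde w_j,\tilde v$ are within $\lambda^Ce^{5H-\theta\lambda}L$ of $(\alpha_j/\beta_j)v,\Gamma_jv,\Gamma_jv,v$, respectively.

It follows that $L\le2e^{6H}\|v\|_2$. In particular, a solution is determined by $v$. Let $S$ be the space of these $v$. For $\|v\|_2=1$, the errors are at most $\lambda^Ce^{11H-\theta\lambda}\le e^{-\theta\lambda/2}$ and the costs are at most $e^{2\lambda}$. This proves (a).

The first bound in (b) follows from (2). Applying (3) to $v\tilde v$ gives $|\int v^2d\nu|\le e^{-\theta\lambda/3}$. On at least one cube, $\sup|v|\ge1/2$. The Lebesgue form of (2) and the density bounds then give $\int v^2d\mu+\int v^2d\mu'\ge\lambda^{-C}$. The two integrals are almost equal, so $\sup_Q|v|\ge\lambda^{-C}$. Another use of (2) proves (b).

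For (c), the function $v\prod_{t\in A'}g_t$ on $Q$ extends to an entire function bounded by $e^{4\lambda}$ on the ball of radius $\lambda^{1/(2\varrho)}$. Its Taylor polynomial $P$ of degree $D=\lceil11\varrho\lambda/\log\lambda\rceil$ approximates it within $e^{-\lambda}$ on $Q$. The product of the $g_t$ lies between $e^{-Cb_0}$ and $e^{Cb_0}$ there. By (b), on the set in (c) we therefore have $|P|\le e^{-\theta\lambda/9}\|P\|_\infty$. By (P3), that set has volume at most $Ce^{-\theta\lambda/(9D)}\le\lambda^{-c}$. The same bound holds for $\mathsf m$ with a smaller $c$. ∎

**Lemma 5.** Let $F$ be a real polynomial in at most $k+1$ of the functions $\mathbf p_t$, $t\in A\cup A'$. Suppose it has degree at most $2d$ and coefficients of $\ell^1$ norm at most $e^{Cd}$. There is $\omega:\Omega\to\mathbb C$ with $|\omega|\le1$ such that:

- $\omega$ and $\omega F$ are within $e^{-\theta\Lambda/5}$ of fractions over $A$ of height $3\lambda_s$;
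- $|\omega|\ge3/4$ on $Q$, outside a set of $\mathsf m$-measure at most $\Lambda^{-c}$.

*Proof.* For a unit vector $v$ from Lemma 4, define the *elementary mask*

$$
\chi=\frac{v}{v+ie^{-\theta\lambda/4}}.
$$

Since $v$ is real, $|\chi|\le1$ and the denominator has modulus at least $e^{-\theta\lambda/4}$. By (a), each $\chi\Gamma_j$ is within $e^{-\theta\lambda/4}$ of a fraction over the other set, with this denominator. These fractions, and sums of two of them, have height $3\lambda$. By (c), $|1-\chi|\le e^{-\theta\Lambda/8}$ on $Q$ outside a set of measure $\Lambda^{-c}$.

Compute $F$ by a complete binary formula of depth $s$: multiply the factors of each monomial, add the monomials, and pad with zeros and ones. All gate values are bounded by $e^{Cd}$.

To each gate $G$ at level $j$ we attach a product $\omega_G$ of fewer than $2^{j+1}$ elementary masks. We show by induction that $\omega_G$ and $\omega_GG$ are within $e_j$ of fractions of height $3\lambda_j$, over $A$ for even $j$ and over $A'$ for odd $j$.

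At level $0$, constants and variables indexed by $A$ take $\omega_G=1$. For a variable $\mathbf p_t$ indexed by $A'$, apply Lemma 4 at scale $\lambda_0$, with the sets exchanged, to $1$ and $\mathbf p_t$. Thus $e_0=e^{-\theta\Lambda/4}$ suffices.

Consider a gate with inputs $G_1,G_2$ at level $j$, whose masks are $\omega_1,\omega_2$. For a sum gate, apply Lemma 4 at scale $\lambda_{j+1}$ to the products of fractions that approximate

$$
\omega_1\omega_2,\qquad(\omega_1G_1)\omega_2,\qquad\omega_1(\omega_2G_2). \tag{6}
$$

This is allowed because $3\lambda_j\le\theta\lambda_{j+1}/30$. For a product gate, use $\omega_1\omega_2$ and $(\omega_1G_1)(\omega_2G_2)$ instead. In both cases give the gate the mask $\chi\omega_1\omega_2$. The errors satisfy

$$
e_{j+1}\le e^{Cd}e_j+2e^{-\theta\Lambda/4}.
$$

Since $\Lambda\ge d^2$ and $s=O(\log d)$, we get $e_s\le e^{-\theta\Lambda/5}$. The depth $s$ is even, so the final fractions are over $A$. The final mask has at most $2^{s+1}\le d^C$ factors. For large $C_1$, the union of their exceptional sets has measure at most $d^C\Lambda^{-c}\le\Lambda^{-c/2}$. Elsewhere on $Q$ its modulus is at least $1-d^Ce^{-\theta\Lambda/8}\ge3/4$. ∎

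*Proof of Theorem 1.* Let $J\subseteq A$ be one of the given anchors. Fix any $t\in[B]$, and put $\Delta=p_t-h'_t\circ p_J$ on $Q$.

*A test function.* By (P1), choose real polynomials $\hat h,\hat h'$ of degree at most $d$ that approximate $h_t,h'_t$ within $Ce^{-cd}$ on $p_J(Q)\cup p'_J(Q)$. Evaluate them at $\mathbf p_J$, and set $X=(\mathbf p_t-\hat h')(\hat h-\hat h')$. Then

$$
X=\Delta^2+O(e^{-cd})\ \text{ on }Q,\qquad X=O(e^{-cd})\ \text{ on }Q'. \tag{7}
$$

Write $X=\mathbf p_tG_1+G_2$. If $t\notin A\cup A'$, take $G_1=\hat h-\hat h'$ and $G_2=-\hat h'G_1$. Otherwise take $G_1=0$ and $G_2=X$. Lemma 5 gives masks $\omega_1,\omega_2$ for $G_1,G_2$. Their product $\omega$ satisfies $|\omega|\ge1/2$ on $Q\setminus E$, where $\mathsf m(E)\le2\Lambda^{-c}$.

Apply Lemma 4 at $\lambda=\lambda_{s+1}$ to the products of fractions approximating (6). By (4), the resulting space $S$ has dimension at least $c\lambda^k/(\log\Lambda)^{3k}$.

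*A multiplier that does not concentrate on $E$.* By Lemma 4(b), restriction to $Q$ is injective on $S$. Moreover, an element with unit norm in $L^2(Q,\mathsf m)$ has norm at most $\lambda^C$ on $\Omega$. By (2), it is bounded by $C\lambda^{k/2}$ on $Q$. An $L^2(Q,\mathsf m)$-orthonormal basis $(v_j)$ of $S$ therefore satisfies $\sum_jv_j^2\le C\lambda^k$ on $Q$. Hence

$$
\sum_j\int_Ev_j^2\,d\mathsf m\le C\lambda^k\Lambda^{-c}\le\tfrac12\dim S.
$$

Choose a basis element $v$ with $\int_{Q\setminus E}v^2d\mathsf m\ge1/2$. The set $\{U\in Q\setminus E:|v|\ge1/2\}$ has $\mathsf m$-measure at least $c\lambda^{-k}$. Thus $|\omega v|\ge1/4$ on a subset of $Q$ of volume at least $\lambda^{-C}$.

*Using the moments.* By Lemmas 4(a) and 5, the functions $\omega G_1v$ and $\omega G_2v$ are within $e^{-\theta\Lambda/6}$ of some $a_1,a_2\in V_A$. We take $a_1=0$ if $G_1=0$. Likewise $\omega v$ is within $e^{-\theta\Lambda/6}$ of some $a_0\in V_{A'}$. All three have cost at most $\lambda^Ce^{2\lambda}$.

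The function $(\mathbf p_ta_1+a_2)\overline{a_0}$ belongs to $V_{A\cup A'\cup\{t\}}$, so (3) applies to it. It differs from $X|\omega v|^2$ by at most $\lambda^Ce^{Cd-\theta\Lambda/6}$. Therefore $|\int X|\omega v|^2d\nu|\le e^{-d}$, and (7) gives

$$
\int_Q\Delta^2|\omega v|^2\,d\mu\le\lambda^Ce^{-cd}.
$$

Since $\lambda\le d^{2C_1}$ and $\mu\ge\kappa\,\mathrm{vol}$, Markov's inequality shows that $|\Delta|\le e^{-cd}$ on a subset of $Q$ of relative volume at least $\gamma=d^{-C_2}$, for some constant $C_2\ge1$.

*Propagation to the whole cube.* The function $\Delta$ is holomorphic and bounded by a constant on a fixed complex neighbourhood of $Q$. Partition $Q$ into cubes of side comparable to $\gamma^2$. In one of them, the set just found has relative volume at least $\gamma$.

The degree-$D$ Taylor polynomial of $\Delta$ at the centre of this cube has error at most $(C\gamma^2)^D$ on the complex ball circumscribing it. Rescaling (P2) and (P3), on that ball we obtain

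$$
|\Delta|\le(C/\gamma)^D\big(e^{-cd}+(C\gamma^2)^D\big).
$$

For $D=\lfloor c'd/\log d\rfloor$ with $c'$ small, this is at most $e^{-c''d}$. Hadamard's three-circles theorem, on complex lines through the centre, gives $|\Delta|\le e^{-cd/\log d}$ on a ball of fixed radius. A bounded number of further applications, along a chain of overlapping balls, gives the same bound on $Q$ with a smaller $c$.

For small $\varepsilon$ this is at most $\varepsilon$. The anchor $J$ does not depend on $t$, so $\mathcal L_J\le\varepsilon$. ∎

**Corollary 1.** Work on the event of Theorem 1. Suppose the class used in (1) contains the truth, and each member shares $m$ disjoint anchors with it. Draw $N\ge8\eta^{-2}(B+\log(2/\alpha))$ independent sessions, and let bots replace any fraction at most $\eta/4$ of them. With probability at least $1-\alpha$, (1) has a solution, and every solution has $\mathcal L_J\le\varepsilon$ for some common anchor $J$.

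*Proof.* By Hoeffding's inequality and a union bound, all $2^B$ clean frequencies are within $\eta/4$ of their means with probability at least $1-\alpha$. Bots move each by at most $\eta/4$. So the truth solves (1), and the moments of every solution are within $\eta$ of the true ones. ∎

## 4 Instances and Results for Matrix Factorization

**Models.** We first verify Assumption 1. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** Assumption 1 holds, with constants independent of $B$, in each of the following cases.

1. $p_t(U)=\sigma(U\cdot x_t)$, where $\sigma$ is logistic and the $x_t$ are i.i.d. with a bounded density on the unit ball.
2. The same model with $\sigma=\Phi$.
3. $p_t(U)=\psi_t(U)+a\cos(w_t\cdot U+\xi_t)$, with values in $[0,1]$ on $Q$. Here $a,M>0$ are fixed, and the $\psi_t$ are arbitrary deterministic entire functions, real on $\mathbb R^k$, with $|\psi_t(z)|\le Me^{M|\operatorname{Im}z|}$. The $w_t$ and $\xi_t$ are independent and uniform on the unit ball and on $[0,2\pi]$.

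The third family is nonparametric. As $M$ grows, functions of this type approximate any continuous function on $Q$.

*Proof.* For the logistic link, take $f_t=e^{z\cdot x_t}$, $g_t=1+f_t$ and $\varrho=b_R=1$. Let $Z_R$ consist of the points $iu$ with $u\in\mathbb Z^k$ and $|u|\le R$. For $u\ne u'$, the number $(u-u')\cdot x_t$ is within $\gamma$ of $2\pi\mathbb Z$ with probability $O(\gamma)$. Since $\phi_t(iu)$ is a fixed invertible image of $(1,e^{iu\cdot x_t})$, the required separation follows.

For probit, take $g_t=1$, $\varrho=2$ and $b_R=R$. With $\zeta=e^{i\pi/4}$, the standard tail expansion [2, §7.1] gives

$$
\Phi(-\zeta r)=\frac{e^{-ir^2/2}}{\zeta r\sqrt{2\pi}}\big(1+O(r^{-2})\big),\qquad r\to+\infty. \tag{8}
$$

Choose a unit vector $e$ and $c_0\in(0,1/4]$ with $\mathbb P(e\cdot x_t\ge4c_0)\ge1/3$. Let $Z_R$ consist of the points $-\zeta u$ with $u\in R^{-1}\mathbb Z^k$ and $|u-Re/2|\le c_0R$. There are at least $cR^{2k}$ of them.

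When $e\cdot x_t\ge4c_0$, the value $Rf_t(-\zeta u)$ has modulus between two positive constants and argument $-(u\cdot x_t)^2/2-\pi/4+o(1)$. Up to sign and $o(1)$, the difference of two such arguments is

$$
\tfrac12\big((u-u')\cdot x_t\big)\big((u+u')\cdot x_t\big).
$$

This quadratic form has an eigenvalue of modulus at least $1/8$. On each chord of the unit ball in that direction, it is within $\gamma$ of $2\pi\mathbb Z$ on a set of length $O(\sqrt\gamma)$. To see this, discard the interval where its derivative has modulus below $\sqrt\gamma$. On each remaining side the speed increases outward. The first visit to the $\gamma$-neighbourhood of $2\pi\mathbb Z$ has length $O(\sqrt\gamma)$, and each later visit has length $O(\gamma)$ times the preceding gap. For a small constant $\gamma$, the separation therefore holds with probability at least $1/6$.

In the third case take $g_t=1$, $\varrho=b_R=1$, and let $Z_R$ be the integer points of norm at most $R$. The difference of the cosines at two such points has a symmetric law, and has modulus at least $c$ with probability at least $c$. Thus $|p_t(z)-p_t(z')|\ge ca$ with probability at least $c/2$. Both values are bounded, which gives the separation. The growth conditions are immediate in all three cases. ∎

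**Embeddings with an unknown link.** Fix a family $\mathcal F$ of links $\sigma:\mathbb R\to(0,1)$ with $\sigma(0)=1/2$, tending to $0$ and $1$ at $\mp\infty$ uniformly over $\mathcal F$. Suppose that for each compact interval $I$ there is $\kappa_I>0$ such that every link is $\kappa_I$-analytic on $I$, with derivative at least $\kappa_I$ there. The family may be infinite-dimensional.

Split the blocks into consecutive $k$-tuples. Call vectors $(x_t)$ in the unit ball *$\kappa_0$-spread* if at least three quarters of the tuples form matrices with least singular value at least $\kappa_0$.

**Theorem 2.** Let the true model be case 1 or 2 of Proposition 1, with link $\sigma\in\mathcal F$, and fix a sufficiently small $\kappa_0>0$. There is $C$, independent of $B$ and $\varepsilon$, such that for $B\ge(\log\log1/\varepsilon)^C$ the following holds with probability tending to one as $\varepsilon\to0$.

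The true vectors are $\kappa_0$-spread. Moreover, let $\mu,\mu'\ge\kappa\,\mathrm{vol}$, and let $p'_t(U)=\tilde\sigma(U\cdot x'_t)$ for any $\tilde\sigma\in\mathcal F$ and any $\kappa_0$-spread $(x'_t)$. If all moments of the two models agree within $\exp(-(\log1/\varepsilon)^C)$, then some invertible matrix $W$ satisfies

$$
\max_t|x_t-Wx'_t|\le\varepsilon.
$$

In particular, for large $B$, identical click laws force an error of at most $\exp(-\exp(B^c))$.

*Proof.* For small $\kappa_0$, each true tuple has least singular value at least $\kappa_0$ with probability at least $0.9$. So $(x_t)$ is spread with probability $1-e^{-cB}$, and at least half of the tuples are then well conditioned for both models.

For such a tuple $J$, write $x'_t=\sum_{j\in J}\beta_{tj}x'_j$, with bounded coefficients, and set

$$
h'_t(z)=\tilde\sigma\Big(\sum_{j\in J}\beta_{tj}\,\tilde\sigma^{-1}(z_j)\Big).
$$

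Define $h_t$ in the same way from the true model. All response probabilities lie in a fixed compact subinterval of $(0,1)$, on which the inverse links are uniformly analytic. After decreasing $\kappa$, both models are regular and every such $J$ is a common anchor.

Apply Theorem 1 with accuracy $\varepsilon^3$. For one such $J$, each $\Delta=p_t-h'_t\circ p_J$ is bounded by $\varepsilon^3$ on $Q$. Its second derivatives are bounded, so $|\nabla\Delta(0)|\le C\varepsilon^{3/2}$. The derivative of the competing link cancels in the chain rule, leaving

$$
\nabla\Delta(0)=\sigma'(0)\Big(x_t-\sum_{j\in J}\beta_{tj}x_j\Big).
$$

Define $W$ by $Wx'_j=x_j$ for $j\in J$. ∎

**A lower bound.** Some growth of $B$ with the accuracy is necessary.

**Theorem 3.** Let the true model be case 2 of Proposition 1, with $\mu$ uniform on $Q$. There is $C$ such that the following holds with probability tending to one as $B\to\infty$. For every $(x'_t)$ with $\max_t|x'_t-x_t|\le\exp(-e^{CB})$, some probability measure $\mu'\ge\mu/2$ makes the probit model with vectors $x'_t$ reproduce the true click law exactly.

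*Proof.* Let $a_t$ be the first coordinate of $x_t$. For any fixed $b$, we have $\mathbb P(|a_t^2-b|\le u)\le C\sqrt u$. A union bound over $3^B$ sign patterns shows that, with probability $1-o(1)$, the numbers $\tau_y=\sum_{t\in y}a_t^2$ are $100^{-B}$-separated. In particular $|a_t|\ge10^{-B}$. Exchanging the two items of a block if necessary, assume $a_t<0$ for all $t$.

Let $L=e^{C_3B}$ with $C_3$ large, and consider $z=\zeta\sqrt{2w}\,e_1$ for $w\in[L,L+\sqrt L]$. By (8),

$$
\prod_{t\in y}p_t(z)=\gamma_ye^{-i\tau_yw}\big(1+O(L^{-1/3})\big),\qquad|\gamma_y|\ge(CL)^{-B},
$$

where $\gamma_y$ does not depend on $w$. Under the uniform measure on this interval, the Gram matrix of the exponentials is within $2\cdot200^B/\sqrt L$ of the identity. So every combination of the $2^B$ subproducts with a unit coefficient vector has modulus at least $L^{-CB}$ at one of these points.

Apply Lemma 1 with $\ell=B$ and $R=2\sqrt L$. The subproduct operator $T:\mathbb R^{2^B}\to L^2(\mu)$ then has least singular value at least $s_0=\exp(-e^{C_4B})$.

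Suppose $\max_t|x'_t-x_t|\le s_0^3$, and let $T'$ be the corresponding operator. Since $\|T'-T\|\le C^Bs_0^3$, its least singular value is at least $s_0/2$. The moment difference $b=T^*1-T'^*1$ has norm at most $C^Bs_0^3$. Put

$$
\xi=T'(T'^*T')^{-1}b.
$$

Then $\|\xi\|_\infty\le C^Bs_0\le1/2$, and $\mu'=(1+\xi)\mu$ matches every moment. The moment $y=\varnothing$ shows that it has total mass one. ∎

Now move only $x_B$, by $\exp(-e^{CB})$, keeping it in the unit ball. With probability tending to one, the first $k$ vectors form a matrix with least singular value at least $1/B$. A linear map that nearly fixes them cannot absorb this displacement. The probit embeddings thus have ambiguity at least $\exp(-e^{C'B})$, so accuracy $\varepsilon$ requires $B\ge c\log\log1/\varepsilon$.

## 5 Conclusion

For random analytic models satisfying Assumption 1, with taste densities bounded below and enough common anchors, $(\log\log1/\varepsilon)^{O(1)}$ blocks per user determine all response functions within $\varepsilon$. For probit embeddings, the required session length lies between two fixed powers of $\log\log1/\varepsilon$, whether or not the link is known.

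The guarantee is asymptotic. Its exponent is a large multiple of $k$, and Corollary 1 needs $\exp((\log1/\varepsilon)^{O(1)})$ users and a correspondingly small fraction of bots. It remains open whether $O(\log\log1/\varepsilon)$ blocks and polynomially many users suffice in this nonparametric setting, and whether a sequential algorithm can attain such accuracy efficiently.
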